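# A Two-Step Proof of the Bias–Variance Decomposition for Generative Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging predictors trained on several synthetic datasets often improves accuracy. Räisä and Honkela explained this with a six-term decomposition of the mean-squared error. Their proof combines the classical bias–variance decomposition, two applications of the law of total variance, and the variance formula for independent sums. We give a self-contained proof in two steps. First, the variance terms are gaps between second moments that involve only one ensemble member. Second, a single expansion of a square shows that the error of the ensemble, apart from label noise, is a weighted average of two of these moments. The proof needs only finite first moments, and it also covers differentially private generators.

## 1 INTRODUCTION

When real data cannot be shared, its holder can release synthetic data instead. Van Breugel et al. (2023) suggested releasing several synthetic datasets, so that an analyst can fit one model to each and average the predictions. The result is called a *generative ensemble*.

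The usual starting point for studying a predictor $g$ of a label $y$ at features $x$ is the decomposition of Geman et al. (1992),

$$
\mathbb E[(y-g)^2]=(f(x)-\mathbb E[g])^2+\operatorname{Var}[g]+\operatorname{Var}[y],\tag{1}
$$

where $f(x)=\mathbb E[y]$ and $y$ is independent of $g$ given $x$. Räisä and Honkela (2025, Theorem 2.1) refined (1) for generative ensembles. Their theorem separates the contributions of the real data, the generator and the downstream model, and shows which of them shrink as the ensemble grows.

Their proof splits the error of the ensemble repeatedly. It applies (1), computes the mean of the ensemble, and splits its variance by conditioning on the real data. It then evaluates the variance of a conditionally independent sum, splits the result by conditioning on the generator, and finally splits the bias.

We show that neither the mean nor the variance of the ensemble has to be computed. Its squared error is a sum of products, each involving at most two members, and the expectations of these products can be read off directly.

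**Contributions.**

1. We give a two-step proof of the full decomposition, Theorem 2.1. Besides basic properties of conditional expectation, it uses only the identity $\mathbb E[X^2]=(\mathbb E X)^2+\operatorname{Var}X$ and the product rule for expectations of independent variables.
2. We obtain the differentially private decomposition, Theorem 2.3, by inserting one more second moment. Appendix B obtains the non-i.i.d. decomposition from the same two steps.

The decompositions themselves are due to Räisä and Honkela. Our contribution is the simplified derivation.

### 1.1 Related Work

The closest work is that of Räisä and Honkela (2025), whose proof is the only published one of this theorem that we know. More recently, Huang et al. (2026) also separated training and sampling terms in the error of estimates computed from synthetic data.

Expanding the squared error of an ensemble over pairs of members is a classical idea, which underlies the bias–variance–covariance decomposition of Ueda and Nakano (1996). For bagging, Patil et al. (2022) and Du et al. (2023, Proposition 3.1) express the risk at every ensemble size through the risks at sizes one and two. Measuring a variance component with two conditionally independent copies is also well known (Sobol', 1993; Bowsher and Swain, 2012; Adlam and Pennington, 2020). Our second step uses these two ideas.

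Two other standard tools could be applied to the theorem. The iterated law of total variance (Bowsher and Swain, 2012; Champ and Sills, 2022) merges two steps of the original proof, but still leaves (1) and the variance of a sum to be handled. Alternatively, one can split the error into martingale differences (Boucheron et al., 2013, Section 3.1) or nested random effects (Searle et al., 1992). That route constructs $2m+2$ increments for an ensemble of size $m$ and checks that they are mutually orthogonal. Our proof needs only two kinds of cross moment: member with member, and member with label.

## 2 DECOMPOSITIONS FROM SECOND MOMENTS

Section 2.1 fixes the setting. Section 2.2 states the main theorem and explains why it holds. Section 2.3 recovers the effect of the ensemble size, and Section 2.4 treats differentially private generators.

### 2.1 Problem Setting

We work in the setting of Räisä and Honkela (2025). The test features $x$ are fixed, and every distribution is conditional on them. First, a real dataset $D_r$ is drawn. Given $D_r$, the generator parameters $\theta_i$ and the synthetic datasets $D_s^i$ have the joint law

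$$
\prod_{i=1}^m p(\theta_i\mid D_r)\,p(D_s^i\mid\theta_i).\tag{2}
$$

Here $p$ denotes a conditional distribution, which need not have a density. We write $(\theta,D_s)$ for a generic one of these $m$ pairs. The ensemble predicts

$$
\hat g=\frac1m\sum_{i=1}^m g(x;D_s^i).
$$

If $g$ is randomised, each member has its own independent seed, which we count as part of $D_s^i$. As in (1), the test label $y$ is independent of all the training variables.

Let $f(x)=\mathbb E[y]$, and let $f_\theta$ be the optimal predictor for data from the generator $\theta$. We assume that $y$, $g(x;D_s)$ and $f_\theta(x)$ are integrable, so that the biases below are defined. Variances may be infinite, with the convention $0\cdot\infty=0$.

### 2.2 Mean-squared Error Decomposition

**Theorem 2.1** (Räisä and Honkela, 2025). *In the setting of Section 2.1, write $g=g(x;D_s)$ and $\mathrm{MSE}=\mathbb E[(y-\hat g)^2]$. For every $m\ge1$,*

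$$
\mathrm{MSE}=\frac1m\mathrm{MV}+\frac1m\mathrm{SDV}+\mathrm{RDV}+(\mathrm{SDB}+\mathrm{MB})^2+\operatorname{Var}[y],\tag{3}
$$

*where*

$$
\begin{aligned}
\mathrm{MV}&=\mathbb E_{D_r,\theta}\operatorname{Var}_{D_s\mid\theta}[g]&&\text{(model variance)},\\
\mathrm{SDV}&=\mathbb E_{D_r}\operatorname{Var}_{\theta\mid D_r}\mathbb E_{D_s\mid\theta}[g]&&\text{(synthetic data variance)},\\
\mathrm{RDV}&=\operatorname{Var}_{D_r}\mathbb E_{D_s\mid D_r}[g]&&\text{(real data variance)},\\
\mathrm{SDB}&=\mathbb E_{D_r}\big[f(x)-\mathbb E_{\theta\mid D_r}[f_\theta(x)]\big]&&\text{(synthetic data bias)},\\
\mathrm{MB}&=\mathbb E_{D_r,\theta}\big[f_\theta(x)-\mathbb E_{D_s\mid\theta}[g]\big]&&\text{(model bias)}.
\end{aligned}
$$

Appendix A contains the complete proof. To see the idea, consider the error of one member relative to $f(x)$, and average it over more and more of the pipeline.

| Averaged over | Error | Resulting drop in mean square |
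|---|---|---|
| nothing | $e=g-f(x)$ | – |
| the synthetic dataset | $a=\mathbb E[e\mid\theta]$ | MV |
| also the generator | $b=\mathbb E[e\mid D_r]$ | SDV |
| also the real data | $\mathbb E[e]=-(\mathrm{SDB}+\mathrm{MB})$ | RDV |

The square of $\hat g-f(x)$ is an average of $m^2$ products of member errors. A fraction $1/m$ of them pair a member with itself, and have mean $\mathbb E[e^2]$. The rest pair two members that share only the real data, and have mean $\mathbb E[b^2]$. The ensemble therefore incurs all of $\mathbb E[b^2]$, but only a fraction $1/m$ of the gap $\mathrm{MV}+\mathrm{SDV}$ above it.

**Vector Labels and Brier Score.** For $y\in\mathbb R^d$, summing (3) over the coordinates decomposes the squared Euclidean error. Taking $y$ to be a one-hot class label gives the Brier score.

### 2.3 The Effect of Multiple Synthetic Datasets

Let $\mathrm{MSE}_m$ be the error with $m$ synthetic datasets.

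**Corollary 2.2** (Räisä and Honkela, 2025). *If $\mathrm{MSE}_1$ is finite, then*

$$
\mathrm{MSE}_1-\mathrm{MSE}_m=\Big(1-\frac1m\Big)(\mathrm{MV}+\mathrm{SDV}).
$$

*Proof.* Subtract (3) from its case $m=1$. ∎

Thus $m$ datasets give a fraction $1-1/m$ of the attainable improvement. This fraction is exactly the proportion of pairs $(i,j)$ with $i\ne j$.

### 2.4 Differentially Private Synthetic Data Generators

Some differentially private methods compute a single noisy summary $\tilde s\sim p(\tilde s\mid D_r)$ and draw every generator from it. Given $(D_r,\tilde s)$, the joint law (2) then becomes $\prod_i p(\theta_i\mid\tilde s)\,p(D_s^i\mid\theta_i)$. The other assumptions of Section 2.1 are unchanged.

**Theorem 2.3** (Räisä and Honkela, 2025). *In this setting,*

$$
\mathrm{MSE}=\frac1m\mathrm{MV}+\frac1m\mathrm{SDV}+\mathrm{RDV}+\mathrm{DPVAR}+(\mathrm{SDB}+\mathrm{MB})^2+\operatorname{Var}[y],
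$$

*where*

$$
\mathrm{SDV}=\mathbb E_{\tilde s}\operatorname{Var}_{\theta\mid\tilde s}\mathbb E_{D_s\mid\theta}[g],\qquad
\mathrm{DPVAR}=\mathbb E_{D_r}\operatorname{Var}_{\tilde s\mid D_r}\mathbb E_{D_s\mid\tilde s}[g],
$$

*and the remaining terms are those of Theorem 2.1, with $\tilde s$ averaged out.*

The summary adds one row to the table in Section 2.2. Distinct members now share $\tilde s$, which is why DPVAR is not divided by $m$.

## 3 DISCUSSION

**Limitations.** The original proof is already short, so the saving is modest in absolute terms, and the ingredients of our proof are classical. The expansion over pairs requires a quadratic loss. We do not address the upper bound that Räisä and Honkela give separately for general Bregman divergences.

**Conclusion.** The six-term decomposition follows from the second moments of one member and a count of pairs of members. The first step identifies the terms and does not involve $m$. The second step produces the factor $1/m$ and does not involve the generator parameters.

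## A MISSING PROOFS

**Proof of Theorem 2.1.** Put $e=g-f(x)$, $a=\mathbb E[e\mid\theta]$ and $b=\mathbb E[e\mid D_r]$. By (2), $\mathbb E[a\mid D_r]=b$. Since $f_\theta$ cancels, $\mathrm{SDB}+\mathrm{MB}=-\mathbb E[b]$.

*Step 1: one member.* Apply $\mathbb E[X^2]=(\mathbb EX)^2+\operatorname{Var}X$ to $e$ given $\theta$, to $a$ given $D_r$, and to $b$, and take expectations. The constant $f(x)$ does not affect any variance, so

$$
\mathbb E[e^2]=\mathbb E[a^2]+\mathrm{MV},\qquad
\mathbb E[a^2]=\mathbb E[b^2]+\mathrm{SDV},\qquad
\mathbb E[b^2]=(\mathrm{SDB}+\mathrm{MB})^2+\mathrm{RDV}.\tag{4}
$$

*Step 2: pairs of members.* Put $e_i=g(x;D_s^i)-f(x)$. Given $D_r$, the variables $y-f(x),e_1,\dots,e_m$ are independent with means $0,b,\dots,b$. Hence $(y-f(x))e_i$ has conditional mean $0$, and each of the $m(m-1)$ products $e_ie_j$ with $i\neq j$ has conditional mean $b^2$. Expanding the square given $D_r$, and then averaging over $D_r$, gives

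$$
\mathrm{MSE}=\mathbb E\Big[\Big(y-f(x)-\frac1m\sum_{i=1}^m e_i\Big)^2\Big]
=\operatorname{Var}[y]+\frac1m\mathbb E[e^2]+\Big(1-\frac1m\Big)\mathbb E[b^2].\tag{5}
$$

Substituting (4) into (5) gives (3). ∎

The proof is valid as written when a variance is infinite. Given $D_r$, each cross product in Step 2 is integrable, because its factors are independent and integrable. All terms in (4) and (5) are non-negative, and none is subtracted.

**Proof of Theorem 2.3.** Keep $e$, $a$ and $b$ as above, and put $\tilde b=\mathbb E[e\mid\tilde s]$. The sampling scheme gives $\mathbb E[a\mid\tilde s]=\tilde b$ and $\mathbb E[\tilde b\mid D_r]=b$. Applying the identity of Step 1 to $a$ given $\tilde s$, and to $\tilde b$ given $D_r$, replaces the middle equation of (4) by

$$
\mathbb E[a^2]=\mathbb E[\tilde b^2]+\mathrm{SDV},\qquad
\mathbb E[\tilde b^2]=\mathbb E[b^2]+\mathrm{DPVAR}.
$$

The other two equations are unchanged. The members are i.i.d. given $\tilde s$, so Step 2, conditioned on $\tilde s$, gives (5) with $\tilde b$ in place of $b$. Substitution finishes the proof. ∎

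## B NON-I.I.D. SYNTHETIC DATA

Now let member $i$ have its own predictor $g_i=g_i(x;D_s^i)$ and its own law $p_i(\theta_i\mid D_r)\,p_i(D_s^i\mid\theta_i)$ given $D_r$. The members may depend on each other arbitrarily, and $\hat g=\frac1m\sum_i g_i$. The label remains independent of the training variables. In this appendix, $y$ and the $g_i$ are square-integrable, so that covariances exist, and each $f_{\theta_i}(x)$ is integrable.

**Theorem B.1** (Räisä and Honkela, 2025). *Let $\mathrm{MV}_i$, $\mathrm{SDV}_i$, $\mathrm{SDB}_i$ and $\mathrm{MB}_i$ be the terms of Theorem 2.1 for member $i$, and let a bar denote an average over $i$. Then*

$$
\mathrm{MSE}=\frac1m\overline{\mathrm{MV}}+\frac1m\overline{\mathrm{SDV}}+\mathrm{COV}+\operatorname{Var}\big[\mathbb E[\hat g\mid D_r]\big]+\big(\overline{\mathrm{SDB}}+\overline{\mathrm{MB}}\big)^2+\operatorname{Var}[y],
$$

*where $\mathrm{COV}=m^{-2}\sum_{i\ne j}\mathbb E[\operatorname{Cov}(g_i,g_j\mid D_r)]$.*

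*Proof.* Put $e_i=g_i-f(x)$ and $b_i=\mathbb E[e_i\mid D_r]$. Expanding the square as in Step 2 gives $\mathrm{MSE}=\operatorname{Var}[y]+m^{-2}\sum_{i,j}\mathbb E[e_ie_j]$. By Step 1 for member $i$ and the definition of covariance,

$$
\mathbb E[e_ie_j]=\mathbb E[b_ib_j]+
\begin{cases}
\mathrm{MV}_i+\mathrm{SDV}_i,& i=j,\\
\mathbb E[\operatorname{Cov}(g_i,g_j\mid D_r)],& i\ne j.
\end{cases}
$$

Average over the $m^2$ pairs. The two cases give the first three terms of the claim. The terms $\mathbb E[b_ib_j]$ give

$$
\mathbb E[\bar b^2]=\operatorname{Var}[\bar b]+(\mathbb E[\bar b])^2=\operatorname{Var}\big[\mathbb E[\hat g\mid D_r]\big]+\big(\overline{\mathrm{SDB}}+\overline{\mathrm{MB}}\big)^2.\qquad∎
$$
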